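\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}
\title{Sparse Aggregation over General Alphabets:\\ The Communication Cost to within $O(\log k)$ Bits per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ clients holds a $k$-sparse vector in $\{0,\ldots,q\}^d$, and a server must recover their average within $\ell_1$ distance $D$. Previous work determines the leading term of the optimal communication cost for $q=1$, and Fan, Ye and Yeung left general alphabets open. We give an explicit formula for the cost per client with additive error $O(q\log 2k)$, valid for all $n,d,k,q,D$ and every fixed error probability. For a fixed alphabet the error is thus logarithmic in the sparsity and independent of the dimension.

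For alphabets of arbitrary size, our bounds differ by the cost of one entry plus a term logarithmic in the lossless cost. The leading term per client is $\lceil k-D/q\rceil\log\frac{dq}{D+k}$. When the aggregate is sufficiently sparse, we also show that interaction and client-dependent encoders save little more than one entry per client.
\end{abstract}

\section{Introduction}

In federated learning and distributed counting, the vectors that clients upload are often long and almost entirely zero. The server needs only their average, and usually only approximately. A client can then save bits in two ways: it can omit some nonzero entries, and it can describe the others coarsely. Both savings draw on one distortion budget. This competition is absent for binary vectors, and it is the main difficulty for larger alphabets.

Compression for distributed mean estimation has been studied extensively for dense vectors under squared error; see, e.g., \cite{suresh}. For a single encoder, rate-distortion theory treats classes of sources \cite{sakrison,berger} and sparse memoryless sources \cite{wv}. Applied to worst-case sparse vectors, the method of types leaves an unsolved optimization over source laws and test channels. Its remainder grows with $\log d$ and polynomially with $q$, and can exceed the entire cost.

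Fan, Ye and Yeung \cite{fyy} formulated the sparse aggregation problem studied here. Their covering scheme uses $\lceil k-D/q\rceil\log(dq)+O(1)$ bits per client. Their converse gives a total cost of approximately $n(k-D)\log d$ for $q=1$ and large $d$, and they leave the case $q\ge2$ open. Ye and Fan \cite{yf} later treated $q=1$ with variable-length messages. For fixed $n$ and $k$ they found the exact coefficient of $\log d$, both for common and for client-dependent encoders. The remainder in their explicit converse \cite[Theorem~2]{yf} exceeds $k\log(2nk)$ bits per client. A binary converse can be applied to $\{0,q\}$-valued inputs by rescaling, but it then accounts for none of the bits spent on values.

Here we determine the cost in the model of \cite{fyy}, for every fixed alphabet, up to $O(\log 2k)$ bits per client. The proof has three main parts. First, we solve the scalar problem of omitting or quantizing an entry in closed form. Second, we turn this solution into a covering code by a first-crossing argument, which avoids enumerating types. Third, we use a counting argument in very high dimension, where it matters that the number of transmitted positions is an integer.

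Section~\ref{sec:model} fixes the model, Section~\ref{sec:prelim} collects known tools, and Section~\ref{sec:main} states the results. The schemes are in Section~\ref{sec:ach}, the matching converses in Section~\ref{sec:conv}, and the remaining questions in Section~\ref{sec:end}.

We write $[q]=\{1,\ldots,q\}$, $[a:b]=\{a,\ldots,b\}$ and $(a)_r=a(a-1)\cdots(a-r+1)$. The $j$-th entry of $x$ is $x(j)$, its support is $\supp x$, and its restriction to a set $H$ is $x_H$. Logarithms are binary, except for $\ln$.

\section{Problem Formulation}
\label{sec:model}

Let $n,q\ge1$ and $1\le k<d$ be integers. Client $i\in[n]$ holds a vector $X_i$ in
\[
\mc X=\{x\in[0:q]^d:\|x\|_0\le k\},
\]
and the server wants $U=\frac1n\sum_iX_i$. All clients apply the same encoder $\mc E:\mc X\to\mc Y$, and the server computes an estimate $\hat U\in\bb R^d$ from the $n$ messages. The encoder and decoder may depend on a shared random seed, as sketches do.

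A scheme is $(D,\delta)$-accurate if $\Pr(\|\hat U-U\|_1\le D)\ge1-\delta$ for every input. Its cost is $n\lceil\log|\mc Y|\rceil$. Let $C(D,\delta)$ be the least cost of such a scheme, and let
\[
c(D,\delta)=C(D,\delta)/n
\]
be the cost per client. The estimate $0$ suffices when $D\ge kq$, so we always assume $0\le D<kq$ and $0\le\delta<1$. We do not assume $d\gg nk$. Three quantities appear throughout:
\[
t=\Big\lceil k-\frac Dq\Big\rceil,\qquad \Lambda=\frac{dq}{D+k},\qquad K=\Big\lceil k\log\frac{edq}{k}\Big\rceil+2 .
\]
Note that $\Lambda\ge d/(2k)$ and $K\ge k$. For $0<w\le1$,
\begin{equation}\label{eq:size}
|\mc X|=\sum_{s\le k}\binom dsq^s\le w^{-k}(1+qw)^d ,
\end{equation}
and $w=k/(dq)$ gives $\log|\mc X|\le K-2$.

\begin{remark}
Our schemes are deterministic and work for all $n$ at once, while our converses hold for each $n$ separately. The results are therefore unchanged if one scheme must serve every $n$, as in \cite{fyy}.
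\end{remark}

\section{Preliminary and Background}
\label{sec:prelim}

\noindent\textbf{Coverings:}
Let $\mc B(y)$ be the closed $\ell_1$ ball of radius $D$ around $y\in\bb R^d$. A \emph{cover} is a set of codewords whose balls together contain $\mc X$. The following principles are standard and are also the starting point of \cite{fyy}.

\begin{lemma}\label{lem:basic}
i) A cover of size $N$ gives $c(D,\delta)\le\lceil\log N\rceil$.

ii) If a distribution $P$ on $\mc X$ satisfies $P(\mc B(y))\le\beta$ for all $y\in\bb R^d$, then $c(D,\delta)\ge\log((1-\delta)/\beta)$.
\end{lemma}
\begin{proof}
For i), each client names a codeword within distance $D$, and the server averages these codewords. For ii), give all clients the same $X\sim P$. For a fixed seed their messages coincide, so $\hat U$ takes at most $|\mc Y|$ values. Since $U=X$, the success probability is at most $|\mc Y|\beta$.
\end{proof}

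\noindent\textbf{Weightings on the Line:}
Fix $z\in(0,1)$ and put $\tau(g)=(1-z^g)/(1+z^g)$, with $\tau(\infty)=1$. For a nonempty set $S=\{s_1<\cdots<s_r\}\subset\bb R$, let
\[
a_S(s_i)=\tfrac12\big(\tau(s_i-s_{i-1})+\tau(s_{i+1}-s_i)\big),\qquad s_0=-\infty,\quad s_{r+1}=\infty,
\]
and let $a_S=0$ outside $S$. Leinster and Willerton \cite[Theorem~4]{lw} showed that $\sum_va_S(v)z^{|v-y|}=1$ for $y\in S$. As a function of $y$, this sum is convex between consecutive points of $S$ and decays outside $[s_1,s_r]$. Hence
\begin{equation}\label{eq:weight}
\sum_va_S(v)z^{|v-y|}\le1\quad\text{for all }y\in\bb R,\text{ with equality on }S.
\end{equation}

\noindent\textbf{Tur\'an Systems:}
A partition of an $N$-set into $g$ possibly empty blocks is \emph{balanced} if every block has size at most $\lceil N/g\rceil$. A uniformly random pair of distinct elements then lies in a common block with probability at most $(\lceil N/g\rceil-1)/(N-1)\le1/g$. The next lemma is a crude form of the construction of Frankl and R\"odl \cite{fr}; see \cite{lp} for sharper asymptotics. We include a proof because we need it for all parameters.

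\begin{lemma}\label{lem:turan}
For $1\le r\le s\le N$, there is a family of at most $9s^2\binom Nr/\binom sr$ subsets of $[N]$, each of size $r$, such that every $s$-subset of $[N]$ contains a member.
\end{lemma}
\begin{proof}
If $\pi=4s^2/\binom sr\ge1$, take all $r$-sets. Otherwise $r\ge2$. Take a balanced partition into $g=s^22^s\le e^{3s}$ blocks, and include every $r$-set that meets some block at least twice. These form a fraction at most $2^{-s}\le1/\binom sr$ of all $r$-sets, and they handle every $s$-set that meets a block twice.

Next, select each $r$-set of blocks independently with probability $\pi$ and include all its transversals. The probability that some $s$-set of blocks contains no selected $r$-set is at most $g^se^{-4s^2}<1/2$. The probability of including more than $2\pi\binom Nr$ transversals is at most $1/2$. Some outcome avoids both events.
\end{proof}

\section{Main Results}
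\label{sec:main}

The tradeoff is described by two functions. For $\lambda>0$ and $\gamma\ge0$, write $z=2^{-\lambda}$ and $w=2^{-\gamma}$, and define
\begin{align}
Z(\lambda,\gamma)&=\max\Big\{1,\ \max_{u\in[q]}\Big[\frac{1+w}{1+z^u}+w(q-u)\frac{1-z}{1+z}\Big]\Big\},\label{eq:Z}\\
R(D)&=\sup_{\lambda>0}\ \min_{\gamma\ge0}\ \big\{d\log Z(\lambda,\gamma)+k\gamma-\lambda D\big\}.\label{eq:R}
\end{align}
Here $\lambda$ is the price of distortion, $\gamma$ is the price of a nonzero entry, and $u$ is the smallest nonzero value of a hardest input. The formula has these three scalar variables whatever the alphabet size. Theorems~\ref{thm:achR} and~\ref{thm:convR} show that, for all parameters,
\begin{equation}\label{eq:mainR}
R(D)-\log\frac{3k}{1-\delta}\ \le\ c(D,\delta)\ \le\ R(D)+\log\Lambda+10\log K+14 .
\end{equation}

The term $\log\Lambda$ is needed, because in high dimension the cost is a staircase in $D$. The second function describes this staircase:
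\begin{equation}\label{eq:V}
V(D)=\max_{u\in[q]:\ D<ku}(q-u+1)^kF(t_u),\qquad t_u=\Big\lceil k-\frac Du\Big\rceil,\qquad F(r)=\binom dr\Big/\binom kr .
\end{equation}
Put $R^*(D)=R(D)$ if $d<k(7k)^{4q}$, and $R^*(D)=\log V(D)$ otherwise. Our main result, Corollary~\ref{cor:main}, is that for all $n,d,k,q,D,\delta$,
\begin{equation}\label{eq:main}
\boxed{\ R^*(D)-5q\log(7k)+\log(1-\delta)\ \le\ \frac{C(D,\delta)}n\ \le\ R^*(D)+30q\log(7k).\ }
\end{equation}

The leading term has a simple form even when $q$ grows. Suppose that $\delta$ is fixed, $d/k\to\infty$ and $\log(k\log 8q)=o(t\log\Lambda)$. Then Theorems~\ref{thm:achL} and~\ref{thm:convL} give
\begin{equation}\label{eq:lead}
C(D,\delta)=(1+o(1))\,n\Big\lceil k-\frac Dq\Big\rceil\log\frac{dq}{D+k}.
\end{equation}
One transmitted entry therefore costs $\log\Lambda$ bits, in place of the $\log(dq)$ in the bound of \cite{fyy}.

Finally, Theorem~\ref{thm:inter} extends the lower bound in \eqref{eq:mainR} to interactive protocols, with a loss governed by the number of collisions between supports.

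\section{Achievable Communication Cost}
\label{sec:ach}

\subsection{Covering at Rate $R(D)$}

Write
\[
\Phi(\lambda,\gamma)=d\log Z(\lambda,\gamma)+k\gamma,\qquad G(\lambda)=\min_{\gamma\ge0}\Phi(\lambda,\gamma),
\]
so that $R(D)=\sup_\lambda\{G(\lambda)-\lambda D\}$. The minimum exists because $\Phi\ge k\gamma$. By \eqref{eq:Z}, $\Phi$ is nondecreasing in $\lambda$. It is convex in $\gamma$, since $\log(\alpha+\alpha'2^{-\gamma})$ is convex for $\alpha>0$ and $\alpha'\ge0$. Also $\tau(1)\le\min\{1,\lambda\}$, so
\begin{equation}\label{eq:Zup}
1\le Z(\lambda,\gamma)\le1+w\big(1+(q-1)\min\{1,\lambda\}\big).
\end{equation}

We first solve the problem for one coordinate. The quadratic minimization in the proof is a weighted version of a device from the theory of maximum diversity \cite{lr}.

\begin{lemma}\label{lem:scalar}
Let $b(0)=1$ and $b(v)=w$ for $v\in[q]$.

i) $Z(\lambda,\gamma)=\max_S\sum_va_S(v)b(v)$, where $S$ ranges over the nonempty subsets of $[0:q]$.

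ii) There is a distribution $Q_{\lambda,\gamma}$ on $[0:q]$ such that, for all $v\in[0:q]$,
\[
f_{\lambda,\gamma}(v):=\sum_yQ_{\lambda,\gamma}(y)z^{|v-y|}\ge\frac{b(v)}{Z(\lambda,\gamma)}.
\]
\end{lemma}
\begin{proof}
The function $\tau$ is concave on $[0,\infty)$ and $\tau(0)=0$, so $\tau(g)\le g\tau(1)$ for $g\ge1$. The set $S=\{0\}$ gives the value $1$. If the two smallest elements of $S$ are $0$ and $u$, then $a_S(0)=1/(1+z^u)$, and the other weights sum to at most $1/(1+z^u)+(q-u)\tau(1)$. Equality holds for $S=\{0\}\cup[u:q]$, which gives the $u$-th term of \eqref{eq:Z}. If $0\notin S$, the value is at most $w+w(q-1)\tau(1)$. This does not exceed the term $u=1$, because $w\le(1+w)/(1+z)$. This proves i).

Let $M$ be the matrix $(z^{|v-y|})_{v,y\in[0:q]}$, and minimize $\frac12\nu^\top M\nu-b^\top\nu$ over $\nu\ge0$. A minimizer exists since $\nu^\top M\nu\ge\|\nu\|_2^2$ on this set. The first-order conditions give $M\nu\ge b$, with equality on $S=\supp\nu$. In particular $S\ne\emptyset$. By \eqref{eq:weight} and i),
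\[
\sum_y\nu(y)=\nu^\top Ma_S=b^\top a_S\le Z(\lambda,\gamma).
\]
Normalizing $\nu$ proves ii).
\end{proof}

We will draw codewords from products of these distributions and estimate the probability of a ball by exponential tilting, as is usual in lossy coding \cite{berger,kv}. Tilting is efficient only if the distortion lands just below $D$. To arrange this for every input, we vary $(\lambda,\gamma)$ along a short path, resample one block of coordinates at a time, and stop when the distortion first reaches $D$ or less.

\begin{theorem}\label{thm:achR}
For all parameters, $c(D,\delta)\le R(D)+\log\Lambda+10\log K+14$.
\end{theorem}
\begin{proof}
The term $u=1$ in \eqref{eq:Z} gives $Z\ge\tau(1)(1+qw)$. Letting $\lambda\to\infty$ and using \eqref{eq:size}, we get $R(0)\ge\log|\mc X|$. This settles $D=0$. Assume $D>0$ and write $R=R(D)$.

\medskip\noindent\textbf{Step 1: A path of parameters.}
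For $i\in[K]$, let $\lambda_i=i/D$ and let $\gamma_i$ minimize $\Phi(\lambda_i,\cdot)$. Put $\bar q=1+(q-1)\min\{1,K/D\}\le q$. Since $\min\{1,K/D\}\le(K+k)/(D+k)$ and $1\le2kq/(D+k)$, we have $\bar q\le4Kq/(D+k)$. Hence
\begin{equation}\label{eq:qbar}
d\bar q/k\le4K\Lambda .
\end{equation}
For $\lambda\le\lambda_K$, \eqref{eq:Zup} gives $Z\le1+\bar qw$. Testing $w=k/(d\bar q)$ shows that
\[
k\gamma_i\le G(\lambda_i)\le k\log(ed\bar q/k)\le K-2.
\]
For $i=1,\ldots,K-1$, go from $(\lambda_i,\gamma_i)$ to $(\lambda_i,\gamma_{i+1})$ in $K$ equal moves, and then to $(\lambda_{i+1},\gamma_{i+1})$ in one move. There are $K^2-1$ moves. Each either changes $\gamma$ by at most $1/k$ or raises $\lambda$ by $1/D$.

By monotonicity, $\Phi(\lambda_i,\gamma)\le G(\lambda_{i+1})$ at $\gamma=\gamma_i$ and at $\gamma=\gamma_{i+1}$. By convexity the same holds in between. Since $G(\lambda_{i+1})\le R+\lambda_iD+1$, every pair $(\lambda,\gamma)$ on the path satisfies
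\begin{equation}\label{eq:path}
\Phi(\lambda,\gamma)\le\min\{K-2,\ R+\lambda D+1\},\qquad 2^\gamma\le ed\bar q/k .
\end{equation}

\medskip\noindent\textbf{Step 2: Product distributions.}
Take a balanced partition of $[d]$ into $K^2$ blocks. At stage $0$, every coordinate carries the pair $(\lambda_1,\gamma_1)$. Perform each move in $K^2$ steps, replacing the old pair by the new one in one block per step. This gives stages $s=0,\ldots,T$ with $T+1\le K^4$. Let $\mu_s$ be the $\lambda$ of the pair replaced in step $s$, and let $\mu_0=1/D$.

Let $Q_s$ be the product distribution on $[0:q]^d$ whose $j$-th factor is $Q_{\lambda,\gamma}$ for the pair carried by $j$ at stage $s$. Denote the corresponding $\lambda$ and $f_{\lambda,\gamma}$ by $\lambda_{s,j}$ and $f_{s,j}$. None of these objects depends on the input.

Now fix $x\in\mc X$ with at most one nonzero entry in each block, and define the tilted product distribution
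\[
W_s(y)=Q_s(y)\prod_{j=1}^d\frac{2^{-\lambda_{s,j}|x(j)-y(j)|}}{f_{s,j}(x(j))}.
\]
At most two consecutive pairs are present at stage $s$. Let $(\lambda',\gamma')$ be the one with the larger $Z$. Lemma~\ref{lem:scalar} and \eqref{eq:path} give
\[
-\sum_j\log f_{s,j}(x(j))\le d\log Z(\lambda',\gamma')+k\Big(\gamma'+\frac1k\Big)\le R+\mu_sD+3 .
\]
Since $\lambda_{s,j}\ge\mu_s$ for every $j$, it follows that
\begin{equation}\label{eq:change}
Q_s(y)\ge W_s(y)\,2^{-R-3-\mu_s(D-\|x-y\|_1)}.
\end{equation}

\medskip\noindent\textbf{Step 3: The first crossing.}
Draw $Y_0\sim W_0$. In step $s$, resample only the updated block, independently and from its marginal under $W_s$. Then $Y_s\sim W_s$ for every $s$. Put $\Delta_s=\|x-Y_s\|_1$. Let $\xi_s$ be the contribution to $\Delta_{s-1}$ of the block updated in step $s$, so that $\Delta_s\ge\Delta_{s-1}-\xi_s$.

Before the step, this block carries a pair $(\mu_s,\gamma)$. With $Z=Z(\mu_s,\gamma)$,
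\[
\bb E\,2^{\mu_s\xi_s}=\prod_{j\text{ in the block}}\frac1{f_{\mu_s,\gamma}(x(j))}\le Z^{1+d/K^2}2^\gamma\le2(2^\gamma+\bar q)\le32K\Lambda .
\]
The second inequality uses $Z^d\le2^K$ and $Z\le1+\bar qw$. The third uses \eqref{eq:path} and \eqref{eq:qbar}. Set $\Theta=128K^5\Lambda\ge2$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $2^{\mu_s\xi_s}\le\Theta$ for all $s\ge1$. Similarly, $\bb E\,2^{\lambda_K\Delta_T}\le2^{\Phi(\lambda_K,\gamma_K)}\le2^{K-2}$ and $\lambda_KD=K$, so $\Delta_T\le D$ with probability at least $3/4$.

Suppose both events occur, and let $s$ be the first stage with $\Delta_s\le D$. If $s=0$, then $\mu_0(D-\Delta_0)\le1$. Otherwise $\Delta_{s-1}>D$, so $D-\Delta_s<\xi_s$. In both cases $Y_s$ lies in
\[
\mc G_s=\big\{y\in\mc B(x):2^{\mu_s(D-\|x-y\|_1)}\le\Theta\big\}.
\]
Therefore $\sum_sW_s(\mc G_s)\ge1/2$. By \eqref{eq:change}, the uniform mixture $\bar Q$ of $Q_0,\ldots,Q_T$ satisfies
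\[
\bar Q(\mc B(x))\ge2^{-R-4}/(\Theta K^4).
\]

\medskip\noindent\textbf{Step 4: The cover.}
Let $\tilde Q$ be the law of a sample from $\bar Q$ with its coordinates permuted uniformly at random. For any $x\in\mc X$, a random permutation places the nonzero entries in distinct blocks with probability at least $1-\binom k2/K^2\ge1/2$. Hence, for all $x\in\mc X$,
\[
\tilde Q(\mc B(x))\ge\beta:=2^{-R-12}/(K^9\Lambda).
\]
Draw $\lceil K/\beta\rceil\le2K/\beta$ independent codewords from $\tilde Q$. The expected number of uncovered inputs is at most $|\mc X|e^{-K}<1$, so some outcome is a cover. Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\subsection{Covering in High Dimension}

When $d$ is very large, positions cost much more than values, so a client should omit as many entries as possible. The scheme of \cite{fyy} does this and breaks ties between equal entries by their index. We break ties with a Tur\'an system instead. Since $F(r)=(d)_r/(k)_r$, we have
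\begin{equation}\label{eq:F}
F(r+1)\ge(d/k)F(r)\qquad(0\le r<k).
\end{equation}

\begin{theorem}\label{thm:achV}
If $d\ge k^{q+1}$, then $c(D,\delta)\le\log V(D)+(q+3)\log k+\log(20q)$.
\end{theorem}
\begin{proof}
The codeword $0$ covers all $x$ with $\|x\|_1\le D$. For any other $x$, let $v_1\le\cdots\le v_k$ be its $k$ largest entries. Let $m\in[0:k-1]$ be maximal with $v_1+\cdots+v_m\le D$. Put $u=v_{m+1}\ge1$, and let $j\le m$ be the number of indices $i$ with $v_i<u$. Then
\[
D<v_1+\cdots+v_{m+1}\le(m+1)u-j.
\]
Thus $D<ku$ and $m\ge\lfloor(D+j)/u\rfloor$, which gives
\begin{equation}\label{eq:drop}
k-m\le t_u-\lfloor j/q\rfloor .
\end{equation}

For $v\ge u$, let $N_v$ be the number of entries of $x$ equal to $v$, so that $\sum_{v\ge u}N_v=k-j$. Put $h=\sum_{v>u}N_v$ and $r=N_u-(m-j)\ge1$, so that $h+r=k-m$. Keep all entries above $u$ and \emph{any} $r$ entries equal to $u$, and set the rest to zero. The result is at distance $v_1+\cdots+v_m\le D$ from $x$.

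For each placement of the entries above $u$, apply Lemma~\ref{lem:turan} with $s=N_u$ to the other $d-h$ coordinates. All inputs with given $(u,j,m)$ and $(N_v)$ are then covered by at most
\[
\frac{(d)_h}{\prod_{v>u}N_v!}\cdot9k^2\frac{(d-h)_r}{(N_u)_r}=9k^2\frac{(d)_{k-m}\,(m-j)!}{\prod_{v\ge u}N_v!}
\]
codewords. By the multinomial theorem, the sum over $(N_v)$ is at most
\[
9k^2(d)_{k-m}\frac{(m-j)!}{(k-j)!}(q-u+1)^{k-j}\le9k^{j+2}(q-u+1)^kF(k-m)\le9k^{q+1}V(D).
\]
The first inequality uses $(m-j)!/(k-j)!\le k^jm!/k!$. The second uses \eqref{eq:F}, \eqref{eq:drop}, $d/k\ge k^q$ and $j-q\lfloor j/q\rfloor\le q-1$. There are at most $qk^2$ triples $(u,j,m)$ and $V(D)\ge1$, so the cover has at most $10qk^{q+3}V(D)$ codewords.
\end{proof}

\subsection{An Explicit Scheme}

The two covers above are obtained by random choice. A simple explicit encoder already attains the leading term.

\begin{theorem}\label{thm:achL}
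For all parameters, $c(D,\delta)\le t(\log\Lambda+7)+\log(k\log8q)$.
\end{theorem}
\begin{proof}
Recall that $(k-t)q\le D$.

\medskip\noindent\textbf{Case 1: $t\le k/2$.}
Take a balanced partition of $[d]$ into $g=\lfloor k/t\rfloor-1\ge k/(3t)$ blocks. Each has size at most $6dt/k$. Since $gt\le k-t$, some block contains a set $I$ of $t$ positions among those of the $k-t$ largest entries of $x$. Use the codeword that equals $q$ on $I$ and $0$ elsewhere.

Among the $k$ largest entries, pair those in $I$ with the $t$ smallest. Each pair contributes at most $q$ to the distortion, and so does each of the other $k-2t$ entries. The distortion is therefore at most $(k-t)q$. There are at most $k(6ed/k)^t\le k(12e\Lambda)^t$ codewords.

\medskip\noindent\textbf{Case 2: $t>k/2$.}
Send the positions of the $t$ largest entries, and let $v$ be the smallest of these entries. The omitted entries sum to at most $(k-t)v\le Dv/q$. This leaves a budget of $D(q-v)/q$ for the values.

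If $D\le k$, send the values exactly. If $D>k$, send a scale $\rho$, where $\rho=0$ if $v=q$, and otherwise $\rho$ is the least power of two with $\rho\ge q-v$. There are at most $\log8q$ scales. Divide $[q-\rho,q]$ into $\lceil kq/D\rceil$ equal cells and round each value to the midpoint of its cell. Since $\rho\le2(q-v)$, each error is at most $D(q-v)/(kq)$, and the budget is met.

Either way, each value has at most $4kq/(D+k)$ descriptions. As $\binom dt\le(2ed/k)^t$, there are at most $(8e\Lambda)^t\log8q$ codewords. In both cases Lemma~\ref{lem:basic} gives the claim.
\end{proof}

\begin{example}
Let $k$ be even and $D=kq/2$. Consider a vector with $k/2$ nonzero entries, all larger than $qk/(k+2)$ and all in the first $d-k/2$ positions. Fill the last $k/2$ positions with its smallest nonzero value. The encoder of \cite{fyy} maps the result back to the original vector. Its codebook therefore has size at least
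\[
\binom{d-k/2}{k/2}\Big\lceil\frac{2q}{k+2}\Big\rceil^{k/2}.
\]
For $q=1$ and $d\ge k^2$, Theorem~\ref{thm:achV} saves at least $k-O(\log k)$ bits per client over this codebook. For fixed $k$ and $q=d^a$ with $d\to\infty$, Theorem~\ref{thm:achL} divides the cost by a factor $1+a-o(1)$.
\end{example}

\section{Converse using Least Favorable Inputs}
\label{sec:conv}

\subsection{Matching Bounds}

The weightings that certify Lemma~\ref{lem:scalar} also describe the hardest inputs.

\begin{lemma}\label{lem:prior}
For every $\lambda>0$, there is a distribution $P$ on $\mc X$, invariant under permutations of the coordinates, such that
\[
\bb E_{X\sim P}\,2^{-\lambda\|X-y\|_1}\le3k\,2^{-G(\lambda)}\qquad\text{for all }y\in\bb R^d.
\]
\end{lemma}
\begin{proof}
Let $\mc A$ be the convex hull of the weightings $a_S$ with $\emptyset\ne S\subseteq[0:q]$. For $a\in\mc A$, put $A=\sum_{v\ge1}a(v)$ and
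\[
\Psi(a,\gamma)=d\log\big(a(0)+2^{-\gamma}A\big)+k\gamma .
\]
This function is continuous, concave in $a$ and convex in $\gamma$, and $\mc A$ is compact. The minimax theorem \cite{sion} gives $\max_a\inf_\gamma\Psi=\inf_\gamma\max_a\Psi$, and the right side is $G(\lambda)$ by Lemma~\ref{lem:scalar}. Fix $a$ with $\Psi(a,\gamma)\ge G(\lambda)$ for all $\gamma\ge0$. Letting $\gamma\to\infty$ shows that $a(0)>0$, since $k<d$.

Define $P(x)=N^{-1}\prod_ja(x(j))$ on $\mc X$, where $N$ is the normalizing constant. Extending the sum from $\mc X$ to $[0:q]^d$ and using \eqref{eq:weight}, we obtain $\bb E\,2^{-\lambda\|X-y\|_1}\le1/N$. It remains to bound $N$ from below.

Let $p=A/(a(0)+A)$. If $p\le k/d$, Markov's inequality gives
\[
N=2^{\Psi(a,0)}\Pr(\mathrm{Bin}(d,p)\le k)\ge2^{G(\lambda)}/(k+1).
\]
Otherwise choose $\gamma>0$ with $wA/(a(0)+wA)=k/d$. Then
\[
N\ge\binom dkA^ka(0)^{d-k}=2^{\Psi(a,\gamma)}\Pr(\mathrm{Bin}(d,k/d)=k).
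\]
The last probability is at least $1/\sqrt{8k}$ \cite[Lemma~17.5.1]{ct}. In both cases $N\ge2^{G(\lambda)}/(3k)$.
\end{proof}

\begin{theorem}\label{thm:convR}
For all parameters, $c(D,\delta)\ge R(D)-\log(3k)+\log(1-\delta)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:prior} and Markov's inequality give $P(\mc B(y))\le3k\,2^{\lambda D-G(\lambda)}$. Apply Lemma~\ref{lem:basic} and take the supremum over $\lambda$.
\end{proof}

We next recover the integer effects that $R(D)$ omits. The argument must allow real codewords, which may spread their mass over many coordinates.

\begin{theorem}\label{thm:convV}
If $d\ge k(7k)^{4q}$, then $c(D,\delta)\ge\log V(D)-5q\log(7k)+\log(1-\delta)$.
\end{theorem}
\begin{proof}
Let $u$ attain the maximum in \eqref{eq:V}, and put $m_u=\lfloor D/u\rfloor=k-t_u<k$. Let $P$ be uniform on the $\binom dk(q-u+1)^k$ vectors with exactly $k$ nonzero entries, all in $[u:q]$. We count these vectors in a ball $\mc B(y)$. Clipping $y$ to $[0,q]^d$ increases no distance to $\mc X$, so assume $y\in[0,q]^d$.

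Let $H$ be the positions of the $2k$ largest entries of $y$, and let $\bar y$ be a nearest integer vector to $y$. Suppose $x\in\mc B(y)$ has $m$ nonzero entries outside $H$. Then $x$ vanishes on $k+m\ge2m$ positions of $H$, so
\[
\sum_{j\in\supp x\setminus H}y(j)\le\frac12\sum_{j\in H\setminus\supp x}y(j)\le\frac12\|x_H-y_H\|_1 .
\]
Since $x$ is integral, $\|x_H-\bar y_H\|_1\le2\|x_H-y_H\|_1$. Therefore
\[
D\ge\|x_{H^c}\|_1+\tfrac12\|x_H-y_H\|_1\ge\|x_{H^c}\|_1+\tfrac14\|x_H-\bar y_H\|_1 .
\]
In particular $m\le m_u$. The set $\supp x\setminus H$ has at most $\binom{d-k+m}m=\binom dk/F(k-m)$ possibilities.

Given this set, $x$ is determined by $x_H-\bar y_H$ and the numbers $x(j)-u$ for $j\in\supp x\setminus H$. Together they form an integer vector of length at most $3k$, with $\ell_1$ norm at most $4(D-mu)<4q(m_u-m+1)$. Such a vector is a sum of $4q(m_u-m+1)$ terms, each zero or a signed unit vector, and each term has at most $7k$ choices. By \eqref{eq:F} and $d/k\ge(7k)^{4q}$, the ball thus contains at most
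\[
\sum_{m=0}^{m_u}\frac{\binom dk}{F(k-m)}(7k)^{4q(m_u-m+1)}\le k(7k)^{4q}\frac{\binom dk}{F(t_u)}
\]
of our vectors. Hence $P(\mc B(y))\le(7k)^{5q}/V(D)$, and Lemma~\ref{lem:basic} applies.
\end{proof}

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold for all $n,q\ge1$, $1\le k<d$, $0\le D<kq$ and $0\le\delta<1$.
\end{corollary}
\begin{proof}
Put $\theta=q\log(7k)\ge2.8$. If $d\ge k(7k)^{4q}$, use Theorems~\ref{thm:achV} and~\ref{thm:convV}, noting that $(q+3)\log k+\log(20q)\le5\theta$. Otherwise $\log\Lambda\le\log(dq/k)\le5\theta$ and $K\le7k\theta$, so $\log K\le2\theta$. As $14\le5\theta$, Theorems~\ref{thm:achR} and~\ref{thm:convR} give the claim.
\end{proof}

The next bound matches the explicit scheme, uniformly in $q$.

\begin{theorem}\label{thm:convL}
If $d\ge16k$, then $c(D,\delta)\ge t\big(\log\Lambda-\log\log(d/k)-8\big)+\log(1-\delta)$.
\end{theorem}
\begin{proof}
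Put $L=\log(d/k)$.

\medskip\noindent\textbf{Case 1: $D>kq/L$.}
Let $X$ be uniform on the vectors in $\{0,q\}^d$ with $k$ nonzero entries. As before, assume $y\in[0,q]^d$, and let $H_s=\{j:y(j)>s\}$. Then $\|X-y\|_1=\int_0^q|H_s\,\triangle\,\supp X|\,ds$. If $X\in\mc B(y)$, one of these symmetric differences has size at most $\lfloor D/q\rfloor=k-t$. For that level set, with $h=|H_s|$,
\begin{equation}\label{eq:level}
|H_s\cap\supp X|\ge(h+t)/2,
\end{equation}
and so $h\ge t$. There is at most one level set of each size, and a given $i$-set lies in $\supp X$ with probability at most $(k/d)^i$. Hence
\[
\Pr(X\in\mc B(y))\le\sum_{h\ge t}2^h(k/d)^{(h+t)/2}\le2(2k/d)^t .
\]
Lemma~\ref{lem:basic} gives $c(D,\delta)\ge t(L-2)+\log(1-\delta)$. This suffices because $\log\Lambda\le L+\log L$.

\medskip\noindent\textbf{Case 2: $D\le kq/L$.}
If $D>0$, take $\lambda=2k/D$ and $u=\lceil q/2\rceil$, so that $z^u\le k/d$. From $\tanh x\ge x/(1+x)$ we get $\tau(1)\ge k/(2(D+k))$. Thus $A:=1+(q-u)\tau(1)\ge kq/(4(D+k))$. By \eqref{eq:Z}, $Z\ge(1+wA)/(1+k/d)$. Since $w^{-k}(1+wA)^d\ge\binom dkA^k\ge(\Lambda/4)^k$,
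\[
R(D)\ge k\log(\Lambda/4)-k\log e-2k\ge k(\log\Lambda-6).
\]
The same bound holds at $D=0$, where $R(0)\ge\log|\mc X|\ge k\log\Lambda$. Theorem~\ref{thm:convR} now gives $c(D,\delta)\ge k(\log\Lambda-8)+\log(1-\delta)$. This implies the claim if $\log\Lambda\ge8$, and the claim is trivial otherwise.
\end{proof}

\begin{remark}
The coefficient of $\log\Lambda$ in \eqref{eq:mainR} cannot be lowered. For fixed $k\ge2$, $q$ and $\delta$, Corollary~\ref{cor:main} gives $c(D,\delta)=t\log d+O(1)$ uniformly in $D$. The cost thus drops by $\log d+O(1)$ at $D=q$, where the finite convex function $R$ is continuous. By Theorem~\ref{thm:convR}, $c(D,\delta)-R(D)\ge\log d-O(1)$ for $D$ just below $q$.
\end{remark}

\begin{remark}
No formula that ignores $\delta\in[0,1/2]$ can have error $o(\log k)$. Take $n=q=1$, $D=k-1$ and $d\ge64k^2$. A shared random list of $\lceil d/k\rceil$ coordinates meets a given $k$-set with probability above $1/2$, so $c(D,1/2)\le\log(d/k)+2$.

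A scheme with $\delta=0$ yields a cover for some seed. Suppose it has at most $d/2$ codewords. Delete the position of one largest entry of each codeword, and draw a random $k$-set from the remaining positions. Then \eqref{eq:level}, with $t=1$, can hold only for $h\ge3$. Each ball thus has probability at most $\sum_{h\ge3}2^h(2k/d)^{(h+1)/2}\le64k^2/d^2\le1/d$, a contradiction. Hence $c(D,0)\ge\log d-1$.
\end{remark}

\subsection{Interactive Protocols}

Lemma~\ref{lem:basic} uses the fact that the clients share an encoder. We now remove this restriction. In a \emph{blackboard protocol}, the clients write bits on a public board and may use public and private coins. The board and the public coins determine who writes next and when the protocol stops. The server then computes $\hat U$ from the board.

We use the standard fact that independent inputs remain independent given the transcript; see, e.g., \cite{bo}. As in \cite{yf}, we separate coordinates by their posterior probability of being nonzero. We then split the server's estimate into estimates of the individual inputs, with no increase in total distortion.

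\begin{theorem}\label{thm:inter}
Let $0<\epsilon<1-\delta$. Every $(D,\delta)$-accurate blackboard protocol has an input on which, with probability at least $1-\delta-\epsilon$, the number of bits written exceeds
\[
\ell=n\big(R(D)-\log3k\big)-\frac{18(nk)^2}{\epsilon^2d}\log\frac{edq}k-\log\frac6\epsilon .
\]
\end{theorem}
\begin{proof}
Choose $\lambda$ with $n(G(\lambda)-\lambda D)\ge nR(D)-1$. Draw $X_1,\ldots,X_n$ independently from the distribution in Lemma~\ref{lem:prior}. For fixed $y_1,\ldots,y_n\in\bb R^d$, Markov's inequality gives
\begin{equation}\label{eq:prod}
\Pr\Big(\sum_i\|X_i-y_i\|_1\le nD\Big)\le2(3k)^n2^{-nR(D)}.
\end{equation}
Fix all coins. It suffices to show that the probability of succeeding with at most $\ell$ bits is at most $\epsilon$; averaging over the coins then proves the theorem.

Let $\Pi$ be the transcript, $S=nU$ and $\hat S=n\hat U$. Put $\eta=\epsilon/6$, $m=18(nk)^2/(\epsilon^2d)$ and
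\[
p_{ij}=\Pr(X_i(j)\ne0\mid\Pi),\qquad\sigma_j=\sum_ip_{ij},\qquad J=\{j:\sigma_j\ge\eta\}.
\]
Since $\sum_j\sigma_j\le nk$, we have $|J|\le nk/\eta$.

For $j\notin J$, $\Pr(S(j)\ne0\mid\Pi)<\eta$. Except with probability $2\eta=\epsilon/3$, at most half of $\sum_{j\notin J}|\hat S(j)|$ therefore lies on $\supp S$. In that case the triangle inequality gives
\begin{equation}\label{eq:light}
\sum_{j\notin J}|S(j)-\hat S(j)|\ge\sum_{j\notin J}S(j).
\end{equation}

For $j\in J$, let $o(j)$ be the first client that maximizes $p_{ij}$. Call a pair $(i,j)$ \emph{exceptional} if $j\in J$, $i\ne o(j)$ and $X_i(j)\ne0$. For $j\in J$,
\[
\eta\sum_{i\ne o(j)}p_{ij}\le\sigma_j\big(\sigma_j-\max_ip_{ij}\big)\le\sum_{i\ne i'}p_{ij}p_{i'j}.
\]
Conditional independence gives $\bb E[p_{ij}p_{i'j}]=\Pr(X_i(j)\ne0,X_{i'}(j)\ne0)\le(k/d)^2$ for $i\ne i'$. The expected number of exceptional pairs is thus at most $(nk)^2/(\eta d)=m\epsilon/3$. Their number exceeds $m$ with probability at most $\epsilon/3$.

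Given $\Pi$ and the list of exceptional pairs with their values, define $y_1,\ldots,y_n$ as follows. For $j\notin J$, set $y_i(j)=0$. For $j\in J$ and $i\ne o(j)$, set $y_i(j)=X_i(j)$, which the list determines. Finally choose $y_{o(j)}(j)$ so that $\sum_iy_i(j)=\hat S(j)$. If the protocol succeeds and \eqref{eq:light} holds, then
\[
\sum_i\|X_i-y_i\|_1=\sum_{j\in J}|S(j)-\hat S(j)|+\sum_{j\notin J}S(j)\le nD .
\]
Transcripts are prefix-free, so at most $2^\ell$ of them have length at most $\ell$. For each, the number of lists with at most $m$ pairs is at most
\[
\sum_{s\le m}\binom{n|J|}sq^s\le\Big(\frac{dq}k\Big)^m\Big(1+\frac kd\Big)^{n^2k/\eta}\le\Big(\frac{edq}k\Big)^m .
\]
A union bound with \eqref{eq:prod} shows that success with at most $\ell$ bits has probability at most
\[
\frac{2\epsilon}3+2^\ell\Big(\frac{edq}k\Big)^m\cdot2(3k)^n2^{-nR(D)}=\epsilon. \qedhere
\]
\end{proof}

\begin{remark}
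Let $\delta$ be fixed and $d\ge nk^2\log(edq/k)$. Taking $\epsilon=(1-\delta)/2$ shows that every protocol needs $n(R(D)-O(\log2k))$ bits in the worst case. By Theorem~\ref{thm:achR}, interaction, randomness and distinct encoders together save at most $\log\Lambda+O(\log K)$ bits per client over one deterministic common encoder.
\end{remark}

\section{Conclusion and Discussion}
\label{sec:end}

We have closed the gap for general alphabets left in \cite{fyy}. For every fixed alphabet, the explicit function $R^*$ gives the cost per client up to $O(\log2k)$ bits, for all dimensions, distortions and numbers of clients. For growing alphabets, \eqref{eq:mainR} gives the cost up to one entry and $O(\log K)$ bits, and \eqref{eq:lead} gives its leading term.

We have not optimized the constants, and they are too large to be informative for very small systems. We do not know an explicit formula whose error is $O(\log K)$ uniformly in $q$. The explicit scheme of Theorem~\ref{thm:achL} is guaranteed to attain only the leading term, and it would be useful to reach $R^*(D)$ with an efficient encoder.

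\end{document}
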